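\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Price of Adaptively Collected Data in Offline Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline RL datasets are often gathered by a logger that reacts to what it has seen. For tabular MDPs, Madhow, Qiao, Yin and Wang bounded the error of policy evaluation from such data by a sum of $HSA$ terms, one for each time-state-action triple. We give an estimator whose error is governed by only the $\sqrt{HSA}$ largest of these terms. Its guarantee also implies the minimax rate and reduces the second-order term from $H^3S/N$ to $H^{3/2}/N$, where $N$ is the smallest relevant visit count. We prove a matching lower bound, which holds even if the logger is known. Up to logarithms, the worst-case price of adaptivity is therefore a factor $(HSA)^{1/4}$ over the standard error of non-adaptive data with the same visit counts. Finally, we show that the $\sqrt H$ gap left open for the TMIS estimator is real, so a change of estimator is necessary.
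\end{abstract}

\section{Introduction}

Offline Reinforcement Learning (RL) works from recorded interactions with a Markov Decision Process (MDP). Its most basic task is Offline Policy Evaluation (OPE): estimate the value $v^\pi$ of a target policy $\pi$ from a dataset $\mathcal D$. For independent trajectories in a tabular MDP, the plug-in estimator, also called TMIS, is asymptotically efficient \cite{yw,ybw}. Exploration algorithms and human operators, however, choose each logging policy in view of earlier trajectories.

Madhow, Qiao, Yin and Wang \cite{mqyw} formalized this situation as Adaptive OPE (AOPE). Let $n_{h,s,a}$ count the visits to $(s,a)$ at step $h$, let $N$ be the smallest count, and put
\[
u_{h,s,a}=d^\pi_h(s,a)\sqrt{\frac{\Var[r_h+V^\pi_{h+1}(s_{h+1})\mid s_h=s,a_h=a]}{n_{h,s,a}}}.
\]
Their main theorem bounds the error of TMIS by $\widetilde O(\|u\|_1+H^3S/N)$, where $\widetilde O$ hides constants and logarithms. For non-adaptive data, the first-order standard error is $\|u\|_2$, which can be smaller than $\|u\|_1$ by a factor $\sqrt{HSA}$. In the worst case their leading term is $\sqrt{H^3/N}$, while the minimax rate is $\sqrt{H^2/N}$. They asked for this gap to be bridged, and suggested from simulations that AOPE is no harder than ordinary OPE.

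We determine where the truth lies between $\|u\|_2$ and $\|u\|_1$. In Section \ref{sec:est}, we build a confidence interval that is valid for every logger, and we project TMIS onto it. In Section \ref{sec:results}, we show that the error of the resulting estimator is at most
\[
\widetilde O\left(\min\Big\{\text{sum of the $\sqrt{HSA}$ largest } u_{h,s,a},\ \ \frac{H}{\sqrt N}\Big\}+\frac{H^{3/2}}{N}\right).
\]
The leading term is at most of order $(HSA)^{1/4}\|u\|_2$. In the same section, we show that no estimator can improve on this factor, and that TMIS itself does not achieve it.

\subsection{Related Work}

The closest work is \cite{mqyw}. To our knowledge, its bound was the best instance-dependent guarantee for arbitrary adaptive loggers in tabular MDPs. That paper also observes that minimax rates can be recovered by keeping only $N$ transitions from each triple, which forfeits all benefit from the other counts. Shah et al.\ \cite{shah} give confidence bounds for tree MDPs that are likewise governed by a smallest count.

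For linear regression with adaptive covariates in dimension $d$, self-normalized bounds \cite{aps} exceed the fixed-design standard error of a linear functional by about $\sqrt d$. Lower bounds of this order appear in Khamaru et al.\ \cite{kdlmw} and Lattimore \cite{lat}; see also Lin et al.\ \cite{lin}. Those results allow general covariates. A tabular logger observes one coordinate at a time, and we find that the exponent is then $1/4$.

Sharper guarantees are available when more is known about the logger. With known propensities, one can use importance-weighted martingales \cite{hadad,leema}. The finite-sample bounds of Lee and Ma \cite{leema} involve expected inverse propensities rather than realized counts. Stability conditions on the design restore classical asymptotics \cite{shen}, and Ma, Cai and Wei \cite{mcw} study optimal intervals when the statistician chooses the design. We need none of these assumptions. The bias of individual sample means under adaptive sampling is studied in \cite{shin,wcl}. Our lower bound for TMIS accumulates such biases along the horizon.

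\subsection{Novel Contributions}

Our upper bound rests on \emph{quotas}. Each triple is asked for a number of samples proportional to its squared influence on $v^\pi$. If all quotas are met, the logger has no say in which samples are used, and the errors add in $\ell_2$. Only the triples that miss their quota are charged in $\ell_1$. The quotas form a one-parameter family, so the parameter can be tuned after seeing the data.

Our lower bound uses one fixed logger that searches among exponentially many sets of about $\sqrt{HSA}$ triples. When one set looks sufficiently unusual, the logger stops sampling it. No estimator can then reliably tell whether the anomaly is real.

Several tools are borrowed. The tape model is from \cite{mqyw,shin}, and the doubly robust correction is from \cite{jl,ku}. Lemma \ref{lem:mc} is a form of the observation of Kalyanakrishnan, Shah and Guguloth \cite{ksg} that a plug-in value is an average of Monte Carlo estimates, which in turn uses \cite[Section 5]{hoeffding}. The interpolation between $\ell_1$ and $\ell_2$ is of the kind used for Rademacher sums in \cite{ms}. The stopping rule in the lower bound adapts threshold decoding of variable-length codes \cite{ppv}, and its overlap computation is standard in combinatorial testing \cite{abdl}.

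\section{Preliminaries}

\subsection{Symbols, notation, and MDP basics}

Write $[k]=\{1,\dots,k\}$ and $y_+=\max(y,0)$. The MDP has $S$ states, $A$ actions, horizon $H$, initial distribution $d_1$ and time-dependent dynamics.

A \emph{cell} is a triple $x=(h,s,a)$, and $h$ is its \emph{level}. A visit to $x$ returns a reward and a next state $(r,s')\sim P_x$, with $r\in[-1,1]$. We add a root cell $\circ$ at level $0$, which is visited once per episode and returns $r=0$ and $s'\sim d_1$. There are $K=HSA+1$ cells, and we set $\kappa=\lceil\sqrt K\rceil$.

Fix a Markov target policy $\pi$, possibly stochastic. Its value functions are given by $V_{H+1}=0$ and
\[
Q_x=\E_{P_x}[r+V_{h+1}(s')],\qquad V_h(s)=\sum_a\pi_h(a|s)Q_{h,s,a},
\]
where $h$ is the level of $x$. Thus $v^\pi=Q_\circ$. Let $d_x$ be the probability that $\pi$ visits $x$, and let $n_x$ be the number of visits to $x$ in $\mathcal D$. Define
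\[
\sigma_x^2=\Var_{P_x}[r+V_{h+1}(s')],\qquad w_x=d_x\sigma_x,\qquad u_x=\frac{w_x}{\sqrt{n_x}},\qquad N=\min_{x:\,d_x>0}n_x .
\]
We take $0/0=0$ in $u_x$, and read our upper bounds as vacuous if $N=0$. The sum of the $k$ largest entries of $u$ is denoted $\|u\|_{(k)}$.

The analysis in \cite{mqyw} treats the rewards and $d_1$ as known, so its bound omits the reward noise and $u_\circ$. With deterministic rewards and a fixed initial state, its leading term is exactly our $\|u\|_1$.

\subsection{Motivation and Problem Setup}

\begin{definition}[AOPE \cite{mqyw}]
The dataset consists of $n$ trajectories. A \emph{logger} chooses the policy for trajectory $i$ as a possibly randomized function of trajectories $1,\dots,i-1$. The task is to estimate $v^\pi$ from the dataset.
\end{definition}

We impose no exploration assumption, and state our bounds in terms of the realized counts. The assumption of \cite{mqyw} implies that $N\ge n\bar d_m$ with high probability, and this can be substituted afterwards.

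Our measure of difficulty is
\begin{equation}\label{eq:psi}
\Psi=\inf_{\theta\ge0}\Phi(\theta),\qquad
\Phi(\theta)=\Big(\sum_x\min\{\theta^2,\,w_x^2/N\}\Big)^{1/2}+\sum_x(u_x-\theta)_+ .
\end{equation}
Here $\theta$ is a target accuracy for each cell. Errors up to $\theta$ add in quadrature, and any excess adds linearly.

\subsection{Our estimator}\label{sec:est}

Let $\hat v^\pi$ be the TMIS estimate, that is, the value of $\pi$ in the empirical MDP built from all of $\mathcal D$. Given $\delta\in(0,1)$, set $L=\log(16n^2K^2/\delta)$. We construct an interval $I$ in four steps. The observations at each cell are taken in order of arrival, and $[c\pm\rho]$ means $[c-\rho,c+\rho]$.

\paragraph{1. Block size.}
Let $\mathcal R$ be the smallest set of cells that contains $\circ$ and has the following property. If $x\in\mathcal R$ has level $h<H$, a transition from $x$ to $s'$ occurs in $\mathcal D$, and $\pi_{h+1}(a|s')>0$, then $(h+1,s',a)\in\mathcal R$. All computations below are restricted to $\mathcal R$. Put
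\[
m=\Big\lfloor\tfrac13\min_{x\in\mathcal R}n_x\Big\rfloor,\qquad n'_x=n_x-2m .
\]
If $m=0$, return $I=[-H,H]$.

\paragraph{2. Values.}
From observations $1,\dots,m$ of each cell, build an empirical MDP and compute the value functions $\hat Q,\hat V$ of $\pi$. Let $I_0=[\hat Q_\circ\pm H\sqrt{2L/m}]$. If $m<HL$, return $I=I_0$. Otherwise, let $Y_{x,i}$ be the value of $r+\hat V_{h+1}(s')$ on the $i$th observation of $x$. Let $\hat\sigma_x^2$ be the unbiased sample variance of $Y_{x,1},\dots,Y_{x,m}$.

\paragraph{3. Weights.}
From observations $m+1,\dots,2m$, build a second empirical MDP and compute the visitation probabilities $\hat d_x$ of $\pi$. Call $x$ \emph{heavy} if $\hat d_x\hat\sigma_x^2>144H^2L/m$, and \emph{light} otherwise. Set $\hat w_x=\hat d_x\hat\sigma_x$ for heavy cells and $\hat w_x=0$ for light cells.

\paragraph{4. Quotas.}
Let $\Lambda=\{2^{1-j}H:\ j=0,1,\dots,\lceil\log_2(nK)\rceil\}$. For $\lambda\in\Lambda$, the quota of $x$ is
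\[
q_x(\lambda)=\max\{m,\lceil\hat w_x^2/\lambda^2\rceil\}.
\]
Call $x$ \emph{short} if $n'_x<q_x(\lambda)$. With $\bar Y_x(k)=\frac1k\sum_{i=1}^kY_{x,2m+i}$, define
\begin{align*}
v_\lambda&=\hat Q_\circ+\sum_x\hat d_x\Big(\bar Y_x\big(\min\{n'_x,q_x(\lambda)\}\big)-\hat Q_x\Big),\\
\rho_\lambda&=2\sqrt L\Big(\sum_x\min\{\lambda^2,\hat w_x^2/m\}\Big)^{1/2}
+4\sqrt L\sum_{x\text{ short}}\frac{\hat w_x}{\sqrt{n'_x}}+\frac{43H^{3/2}L}{m}.
\end{align*}
Return $I=I_0\cap\bigcap_{\lambda\in\Lambda}[v_\lambda\pm\rho_\lambda]$.

\medskip
Our estimate $\tilde v^\pi$ is the point of $I$ nearest to $\hat v^\pi$, or $\hat v^\pi$ itself if $I$ is empty. The procedure takes only $\mathcal D$, $\pi$ and $\delta$ as input, and uses $O((nH+K)\log(nK))$ arithmetic operations.

\section{Theoretical Results}\label{sec:results}

\subsection*{High-Probability Upper Bounds on Estimation Error}

\begin{theorem}[Instance-dependent bound for AOPE]\label{thm:upper}
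For every MDP, target policy and logger, with probability at least $1-\delta$ we have $v^\pi\in I$ and
\[
|\tilde v^\pi-v^\pi|\ \le\ \mathrm{length}(I)\ \le\ \min\left\{192\sqrt L\,\Psi+\frac{440H^{3/2}L}{N},\ \ 7H\sqrt{\frac LN}\right\}.
\]
On the same event, $|\tilde v^\pi-v^\pi|\le|\hat v^\pi-v^\pi|$.
\end{theorem}

By the last statement, $\tilde v^\pi$ inherits every high-probability guarantee of TMIS, including those for non-adaptive data. The next corollary makes the leading term explicit.

\begin{corollary}[Explicit and worst-case bounds]\label{cor:upper}
Whenever $N\ge1$,
\[
\Psi\le\|u\|_{(\kappa)}\le\min\{\|u\|_1,\ \sqrt\kappa\,\|u\|_2\}
\qquad\text{and}\qquad
\Psi\le\frac{\|w\|_2}{\sqrt N}\le\frac H{\sqrt N}.
\]
If $N\ge n\bar d_m$ with probability at least $1-\delta$, then $|\tilde v^\pi-v^\pi|\le7\sqrt{H^2L/(n\bar d_m)}$ with probability at least $1-2\delta$.
\end{corollary}

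Thus Theorem \ref{thm:upper} improves both terms of the bound in \cite{mqyw}, and its leading term implies the minimax rate. Its second-order term depends on $S$ and $A$ only through $L$.

The theorem can also beat both approaches of \cite{mqyw} at once. Suppose that $k$ cells have $w_x=\omega$ and the rest have $w_x=0$. Let one of the $k$ cells have count $N$ and the others have count $kN$. Then $\|u\|_1$ is of order $\omega\sqrt{k/N}$, and so is the standard error after discarding all but $N$ samples per cell. In contrast, $\theta=\omega/\sqrt{kN}$ gives $\Psi\le2\omega/\sqrt N$.

\subsection*{Lower Bounds for AOPE}

The leading term is necessary for every prescribed profile of counts.

\begin{theorem}[Lower bound with a known logger]\label{thm:lower}
Let $H,S,A\ge2$, and put
\[
K_0=\lfloor H/2\rfloor\lfloor S/2\rfloor(A-1),\qquad b=\lfloor\sqrt{K_0}\rfloor,\qquad \omega=\frac1{\lfloor S/2\rfloor(A-1)} .
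\]
Assume $b\ge75$. Fix integers $1\le\nu_1\le\dots\le\nu_{K_0}$ and $n\ge8SK_0\nu_{K_0}$, and let $G=\omega\sum_{k=1}^b\nu_k^{-1/2}$. There exist a target policy, a set $\mathcal C$ of $K_0$ cells, a finite family of MDPs with a common deterministic reward function, and a single deterministic logger, with the following properties.
\begin{enumerate}
\item[(a)] In each MDP of the family, $0.9\,\omega\le w_x\le\omega$ on $\mathcal C$, and $w_x=0$ at all other non-root cells. With probability at least $1-e^{-K_0/2}$, the $k$th smallest count in $\mathcal C$ is at least $\nu_k$ for every $k$, and
\[
N\ge\nu_1,\qquad u_\circ\le\omega/\sqrt{\nu_{K_0}},\qquad \Psi\le\|u\|_{(\kappa)}\le5G .
\]
\item[(b)] For every estimator $\check v$, even one that knows the logger and the family, some MDP in the family has
\[
\Pr\big[\,|\check v-v^\pi|\ge G/7\,\big]\ge1/50 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The price of adaptivity]\label{cor:price}
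Let $H,S,A$ be as above, let $t\ge1$ be an integer, and let $n=8SK_0^2t$. There are a logger and a target policy such that every estimator $\check v$ satisfies, on some MDP and with probability at least $1/51$,
\[
N\ge t\qquad\text{and}\qquad|\check v-v^\pi|\ \ge\ \frac{\omega b}{7\sqrt t}\ \ge\ \frac{K^{1/4}}{23}\,\|u\|_2 .
\]
\end{corollary}

Since $t$ is arbitrary, no remainder of the form $\widetilde O(\mathrm{poly}(H,S,A)/N)$ can absorb this error. Together with Corollary \ref{cor:upper}, this shows that the best factor in front of $\|u\|_2$ that is valid for all loggers is $\widetilde\Theta((HSA)^{1/4})$.

Our last result shows that the $\sqrt H$ gap cannot be closed by a better analysis of TMIS.

\begin{theorem}[TMIS is not minimax-optimal for AOPE]\label{thm:tmis}
There is a universal constant $C$ with the following property. For all integers $H\ge2$ and $t\ge2H$, there are an MDP with $S=A=2$, a target policy and a logger such that, for $n=36t$, with probability at least $1-C/H$,
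\[
\min_x n_x\ge t\qquad\text{and}\qquad\hat v^\pi-v^\pi\ge\frac1{500}\sqrt{\frac{H^3}t}.
\]
\end{theorem}

This logger explores well, with $\bar d_m=1/36$. On the same data, $\tilde v^\pi$ has error $\widetilde O(H/\sqrt t)$. Since $K=4H+1$ and $\|u\|_2\le H/\sqrt t$, TMIS pays the full factor $\sqrt K$ here.

\subsection{Proof sketches}

\paragraph{Upper bounds: Theorem \ref{thm:upper} and Corollary \ref{cor:upper}.}
We compare $v_\lambda$ with an ideal estimate in which short cells fill their quotas using samples that the logger never collected. For fixed $m$ and $\lambda$, the ideal estimate does not depend on the logger, so Bernstein's inequality applies across all cells at once. The two estimates differ only at short cells. Because $\hat V$ and $\hat d$ come from separate blocks, the product of their errors is the error of a single plug-in value, which we bound without a factor of $S$. Appendices \ref{app:tape} and \ref{app:upper} give the proof.

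\paragraph{Lower bound: Theorem \ref{thm:lower}.}
The cells in $\mathcal C$ act as coins. Under the null hypothesis all coins are fair, and under each of $M$ alternatives a set of $b$ coins is slightly biased. The logger abandons a set when its likelihood ratio first reaches $16M$. Under a random alternative, it abandons the correct set at least half the time. The evidence for that set is then frozen at a level that only just offsets the $M$-fold search. Appendix \ref{app:lower} gives the proof.

\paragraph{Lower bound for TMIS: Theorem \ref{thm:tmis}.}
In a survival chain, the logger resamples a transition only if its first batch looked unlucky. This biases each of the $H-1$ transitions in the same direction. Appendix \ref{app:tmis} gives the proof.

\section{Conclusion and Future Work}

Measured by the smallest count, adaptive and non-adaptive data have the same worst-case rate up to logarithms, although TMIS does not attain it. Measured by the whole vector of realized counts, adaptivity costs a factor $\widetilde\Theta((HSA)^{1/4})$ in the worst case, and knowing the logger does not remove this cost.

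Our lower bound covers every count profile, but only on MDPs with essentially equal weights $w_x$. We do not claim that $\Psi$ is optimal for each individual MDP and logger. We have also not optimized the constants, the logarithms, or the power of $H$ in the second-order term. Instance-dependent bounds that are sharp uniformly over a policy class are a natural next question.

\newpage
\appendix
\section*{Appendix}

\section{Concentration inequalities}

\begin{lemma}[Hoeffding and Bernstein; {\cite[Chapter 2]{blm}}]\label{lem:hb}
Let $X_1,\dots,X_k$ be independent with $|X_i|\le B$. Put $Z=\sum_i(X_i-\E X_i)$ and $v=\sum_i\Var X_i$. For $L>0$, each of the bounds
\[
|Z|\le B\sqrt{2kL},\qquad |Z|\le\sqrt{2vL}+\tfrac23BL
\]
fails with probability at most $2e^{-L}$. Both are Chernoff bounds, so they also hold for any $Z'$ with $\E e^{zZ'}\le\E e^{zZ}$ for all real $z$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 10]{mp}}, rescaled]\label{lem:mp}
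Let $\hat\sigma^2$ be the unbiased sample variance of $m\ge2$ i.i.d.\ variables in $[-H,H]$ with variance $\sigma^2$. With probability at least $1-2e^{-L}$,
\[
|\hat\sigma-\sigma|\le2H\sqrt{2L/(m-1)}\le4H\sqrt{L/m}.
\]
\end{lemma}

\begin{lemma}[Multiplicative Chernoff bound]\label{lem:ch}
Suppose that each of $k$ trials succeeds with probability at least $p$ given the past. Then there are at least $kp/2$ successes with probability at least $1-e^{-kp/8}$.
\end{lemma}

\section{The Tape Model and Monte Carlo Comparison}\label{app:tape}

As in \cite{mqyw}, give each cell $x$ an infinite tape of i.i.d.\ draws from $P_x$. The tapes are independent of each other and of the logger's randomization. The $i$th visit to $x$ reads entry $i$ of its tape. This generates a dataset with the correct law.

\begin{lemma}\label{lem:mc}
Build an empirical MDP from $m$ fixed positions of every tape. Fix a starting cell, and let $f$ be a function of the trajectory from that cell with $|f|\le B$. Write $\E_\pi f$ and $\hat\E_\pi f$ for its means under $\pi$ in the true and empirical MDPs. Each of the bounds
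\[
|\hat\E_\pi f-\E_\pi f|\le B\sqrt{\frac{2L}m},\qquad
|\hat\E_\pi f-\E_\pi f|\le\sqrt{\frac{2L\,\E_\pi f^2}m}+\frac{2BL}{3m}
\]
fails with probability at most $2e^{-L}$.
\end{lemma}

\begin{proof}
Label the positions $1,\dots,m$, and draw an independent uniform permutation $\phi_x$ of $[m]$ for each cell. Simulate trajectories $\tau_1,\dots,\tau_m$ of $\pi$, using fresh randomness for actions, where $\tau_i$ reads position $\phi_x(i)$ if it visits $x$. A trajectory visits each cell at most once.

Given the permutations, different trajectories use disjoint tape entries. They are therefore i.i.d.\ trajectories of the true MDP. Given the tapes, the positions $\phi_x(i)$ for a fixed $i$ are independent and uniform, so $\tau_i$ is a trajectory of the empirical MDP. Hence
\[
\hat\E_\pi f=\E\Big[\frac1m\sum_if(\tau_i)\ \Big|\ \text{tapes}\Big].
\]
By Jensen's inequality, the moment generating function of $\hat\E_\pi f$ is at most that of $\frac1m\sum_if(\tau_i)$. Now apply Lemma \ref{lem:hb}.
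\end{proof}

We also use the standard total variance bound
\begin{equation}\label{eq:ltv}
\sum_xd_x\sigma_x^2\le H^2 .
\end{equation}
To see it, follow a trajectory $x_0=\circ,x_1,\dots,x_H$ of $\pi$. The increments $r_h+V_{h+1}(s_{h+1})-Q_{x_h}$ for $h\ge0$ and $Q_{x_h}-V_h(s_h)$ for $h\ge1$, taken in time order, are martingale differences. Their sum is the centered return, whose variance is at most $H^2$. The increments of the first kind contribute the left side of \eqref{eq:ltv}.

\section{Proof of the Upper Bounds}\label{app:upper}

\subsection{An event that does not depend on the logger}

Fix a deterministic $m\in[n]$ and write $\eta=\sqrt{L/m}$. Define $\hat Q,\hat V,Y,\hat\sigma,\hat d,\hat w,q$ and $\bar Y$ as in Section \ref{sec:est}, but for all cells and directly from the tapes, including unread entries. Note that $|Y_{x,i}|\le H$. Holding $\hat V$ fixed, put
\[
\Delta_x=\E_{P_x}[r+\hat V_{h+1}(s')]-\hat Q_x,\qquad
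\tilde\sigma_x^2=\Var_{P_x}[r+\hat V_{h+1}(s')],\qquad
\xi_x(k)=\bar Y_x(k)-\hat Q_x-\Delta_x .
\]
For a trajectory through cells $x_1,\dots,x_H$, let $D=\sum_{h=1}^H\Delta_{x_h}$.

Consider the following inequalities for all cells $x$, all $\lambda\in\Lambda$, and all $k\in[n]\cup\{q_x(\lambda):\lambda\in\Lambda\}$. If $m<HL$, we require only the first.
\begin{align}
|\hat Q_x-Q_x|&\le\sqrt2H\eta,\label{e1}\\
|\hat\sigma_x-\tilde\sigma_x|&\le4H\eta,\label{e2}\\
|\Delta_x|&\le\sqrt2\,\tilde\sigma_x\eta+\tfrac23H\eta^2,\label{e3}\\
\hat d_x&\le2d_x+2\eta^2,\label{e4}\\
\Big|\sum_x(\hat d_x-d_x)\Delta_x\Big|&\le\eta\sqrt{2\E_\pi D^2}+\tfrac23\|D\|_\infty\eta^2,\label{e5}\\
\Big|\sum_x\hat d_x\,\xi_x(q_x(\lambda))\Big|&\le\Big(2L\sum_x\frac{\hat d_x^2\tilde\sigma_x^2}{q_x(\lambda)}\Big)^{1/2}+\tfrac23H\eta^2,\label{e6}\\
|\xi_x(k)|&\le\tilde\sigma_x\sqrt{2L/k}+\tfrac23HL/k.\label{e7}
\end{align}
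Each instance fails with probability at most $2e^{-L}$, for the following reasons.
\begin{itemize}
\item For \eqref{e1}, apply Lemma \ref{lem:mc} to the return from $x$.
\item For \eqref{e2} and \eqref{e3}, condition on the tapes at levels later than that of $x$. These determine $\hat V_{h+1}$, so $Y_{x,1},\dots,Y_{x,m}$ become i.i.d., and their average is $\hat Q_x$. Apply Lemmas \ref{lem:mp} and \ref{lem:hb}, noting that $m\ge HL>4$.
\item For \eqref{e4}, apply Lemma \ref{lem:mc} to the indicator of visiting $x$, and use $\eta\sqrt{2d_x}\le d_x+\eta^2/2$.
\item For \eqref{e5}, condition on the first $m$ entries of all tapes, which determine the function $D$. Apply Lemma \ref{lem:mc} to $D$ and the next $m$ entries. The root contributes nothing, since $\hat d_\circ=d_\circ=1$.
\item For \eqref{e6} and \eqref{e7}, condition on the first $2m$ entries of all tapes, which determine $\hat V$, $\hat d$ and the quotas. Apply Lemma \ref{lem:hb} to the remaining entries. The summands $\hat d_xY_{x,i}/q_x(\lambda)$ in \eqref{e6} are bounded by $H/m$.
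\end{itemize}
Since $|\Lambda|\le nK$, there are at most $4K+1+nK+2nK^2\le8nK^2$ inequalities for each $m$. They therefore hold simultaneously for all $m\in[n]$ with probability at least $1-16n^2K^2e^{-L}=1-\delta$. The rest of the argument is deterministic on this event.

Now let $m$ be the block size chosen by the estimator. Almost surely $d_x>0$ for every $x\in\mathcal R$, so $\min_{\mathcal R}n_x\ge N$. If $m=0$, then $N\le2$, and $I=[-H,H]$ has the required coverage and length. If $m\ge1$, then
\begin{equation}\label{eq:m}
m\ge N/5,\qquad n'_x\ge\max\{m,n_x/3\}\quad\text{for }x\in\mathcal R .
\end{equation}
By the closure property of $\mathcal R$ and induction on the level, the quantities that the estimator computes agree with their tape versions. For the same reason, the tape versions of $\hat d_x$ and $\hat w_x$ vanish outside $\mathcal R$.

By \eqref{e1}, $v^\pi\in I_0$. The length of $I_0$ is $2H\sqrt{2L/m}\le7H\sqrt{L/N}$. If $m<HL$, this length is also at most $2\sqrt2H^{3/2}L/m\le15H^{3/2}L/N$, as required. We may therefore assume $m\ge HL$, that is,
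\begin{equation}\label{eq:eta}
\sqrt H\,\eta\le1 .
\end{equation}

\subsection{Heavy and light cells}

By \eqref{e1}, $\|\hat V_h-V_h\|_\infty\le\sqrt2H\eta$ for every $h$. Standard deviation is a seminorm, so
\begin{equation}\label{eq:sig}
|\tilde\sigma_x-\sigma_x|\le\sqrt2H\eta .
\end{equation}

Let $x$ be heavy. Since $\hat d_x\le1$ and $\hat\sigma_x^2\le2H^2$, we have $\hat\sigma_x>12H\eta$ and $\hat d_x>72\eta^2$. Then \eqref{e2} and \eqref{eq:sig} give $\hat\sigma_x\le2\sigma_x$, and \eqref{e4} gives $\hat d_x\le\frac52d_x$. Using \eqref{e2} once more,
\begin{equation}\label{eq:heavy}
\tilde\sigma_x\le\tfrac43\hat\sigma_x\ \text{ for heavy }x,\qquad\hat w_x\le5w_x\ \text{ for all }x .
\end{equation}

If $x$ is light, then \eqref{e2} gives $\hat d_x^{1/2}\tilde\sigma_x\le16H\eta$. Since $\sum_x\hat d_x=H+1\le2H$,
\begin{equation}\label{eq:light}
\sum_{x\text{ light}}\hat d_x^2\tilde\sigma_x^2\le512H^3\eta^2 .
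\end{equation}

\subsection{Coverage}

Under $\pi$, the variables $\hat Q_{x_h}$ and $\hat V_h(s_h)$ have the same mean for $h\ge1$. Telescoping gives $\sum_xd_x\Delta_x=v^\pi-\hat Q_\circ$. Fix $\lambda\in\Lambda$ and write $q_x=q_x(\lambda)$. Then
\[
v_\lambda-v^\pi=
\underbrace{\sum_x(\hat d_x-d_x)\Delta_x}_{T_1}
+\underbrace{\sum_x\hat d_x\xi_x(q_x)}_{T_2}
+\underbrace{\sum_{x\text{ short}}\hat d_x\big(\xi_x(n'_x)-\xi_x(q_x)\big)}_{T_3}.
\]

\paragraph{Bounding $T_1$.}
By \eqref{e3} and \eqref{eq:sig}, $|\Delta_x|\le\sqrt2\sigma_x\eta+3H\eta^2$. Cauchy--Schwarz and \eqref{eq:ltv} give $\E_\pi(\sum_{h=1}^H\sigma_{x_h})^2\le H^3$. Together with $\sigma_x\le H$ and \eqref{eq:eta}, this yields
\[
\sqrt{\E_\pi D^2}\le\sqrt2H^{3/2}\eta+3H^2\eta^2\le4.5H^{3/2}\eta,\qquad
\|D\|_\infty\le\sqrt2H^2\eta+3H^2\eta^2\le4.5H^{3/2}.
\]
So \eqref{e5} gives $|T_1|\le10H^{3/2}\eta^2$.

\paragraph{Bounding $T_2$.}
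For heavy $x$, \eqref{eq:heavy} and the definition of $q_x$ give $\hat d_x^2\tilde\sigma_x^2/q_x\le\frac{16}9\min\{\lambda^2,\hat w_x^2/m\}$. For light $x$, we have $q_x=m$. By \eqref{e6} and \eqref{eq:light},
\[
|T_2|\le2\sqrt L\Big(\sum_x\min\{\lambda^2,\hat w_x^2/m\}\Big)^{1/2}+32H^{3/2}\eta^2+\tfrac23H\eta^2 .
\]

\paragraph{Bounding $T_3$.}
Since $n'_x$ is an integer and $n'_x\ge m$, a cell $x\in\mathcal R$ is short exactly when
\begin{equation}\label{eq:short}
\hat w_x/\sqrt{n'_x}>\lambda .
\end{equation}
In particular, short cells are heavy. For a short cell and $k\in\{n'_x,q_x\}$, we have $k\ge n'_x\ge m$, so \eqref{e7} gives
\[
|\xi_x(k)|\le\sqrt{L/k}\,\Big(\tfrac{4\sqrt2}3\hat\sigma_x+\tfrac23H\eta\Big)\le2\hat\sigma_x\sqrt{L/n'_x}.
\]
The last step uses $H\eta<\hat\sigma_x/12$. Hence $|T_3|\le4\sqrt L\sum_{x\text{ short}}\hat w_x/\sqrt{n'_x}$.

\medskip
Adding the three bounds gives $|v_\lambda-v^\pi|\le\rho_\lambda$. This holds for every $\lambda\in\Lambda$, so $v^\pi\in I$.

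\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}

It remains to bound the length of $I$. By \eqref{eq:m} and \eqref{eq:heavy}, for $x\in\mathcal R$,
\[
\hat w_x/\sqrt m\le12w_x/\sqrt N,\qquad\hat w_x/\sqrt{n'_x}\le12u_x .
\]
Fix $\theta\ge0$, and let $\lambda$ be the smallest element of $\Lambda$ that is at least $\min\{24\theta,2H\}$. Then $\lambda\le48\theta+2H/(nK)$, so
\[
\Big(\sum_x\min\{\lambda^2,\hat w_x^2/m\}\Big)^{1/2}\le48\Big(\sum_x\min\{\theta^2,w_x^2/N\}\Big)^{1/2}+\frac{2H}n .
\]
If $\lambda=2H$, no cell is short, because $\hat w_x\le\sqrt2H$. Otherwise $\lambda\ge24\theta$. In that case \eqref{eq:short} shows that each short cell has $u_x>2\theta$, and therefore $\hat w_x/\sqrt{n'_x}\le24(u_x-\theta)_+$. In both cases, using $N\le n$ and \eqref{eq:m},
\[
\rho_\lambda\le96\sqrt L\,\Phi(\theta)+219H^{3/2}L/N .
\]
The length of $I$ is at most $2\rho_\lambda$, and we take the infimum over $\theta$. Finally, projecting $\hat v^\pi$ onto an interval that contains $v^\pi$ cannot increase its distance from $v^\pi$. This proves Theorem \ref{thm:upper}.

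For Corollary \ref{cor:upper}, first let $\theta$ be the $\kappa$th largest entry of $u$. Then
\[
\Phi(\theta)\le\kappa\theta+(\|u\|_{(\kappa)}-\kappa\theta)=\|u\|_{(\kappa)},
\]
which is at most $\|u\|_1$, and at most $\sqrt\kappa\|u\|_2$ by Cauchy--Schwarz. Next, $\Phi(H)=\|w\|_2/\sqrt N$, and $\|w\|_2^2\le\sum_xd_x\sigma_x^2\le H^2$ by \eqref{eq:ltv}. The last claim follows from the theorem and a union bound.\qed

\section{Proof of the Lower Bound (Theorem \ref{thm:lower} and Corollary \ref{cor:price})}\label{app:lower}

\subsection*{Construction of Hard Instances}

Write $S'=\lfloor S/2\rfloor$ and $\bar\nu=\nu_{K_0}$. The states are pairs $(i,y)\in[S']\times\{\pm1\}$, and any leftover state is unreachable. The actions are $0,\dots,A-1$. An episode starts at $(i,+1)$ with $i$ uniform, and proceeds as follows.
\begin{itemize}
\item At an odd step $h<H$, the reward is $0$. Action $a$ leads from $(i,+1)$ to $(i,y)$, where $y\in\{\pm1\}$ has mean $\beta_{h,i,a}$. We always take $\beta_{h,i,0}=0$.
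\item At an even step, state $(i,y)$ pays $y$ and moves to $(i,+1)$, whatever the action.
\item If $H$ is odd, the last step pays $0$.
\end{itemize}
The target policy chooses a uniform nonzero action at odd steps $h<H$, and action $0$ otherwise.

Let $\mathcal C$ consist of the $K_0$ cells $(h,(i,+1),a)$ with $h<H$ odd and $a\ne0$. We call them \emph{coins}. A coin $x$ has $d_x=\omega$ and $\sigma_x^2=1-\beta_x^2$. Every other non-root cell has $w_x=0$, and $v^\pi=\omega\sum_{x\in\mathcal C}\beta_x$.

Arrange $b^2$ of the coins in $b$ rows of length $b$. A \emph{word} $f\in[b]^b$ picks one coin from each row. Let $\alpha(f,g)$ be the number of coins shared by $f$ and $g$, and put $M=\lceil e^{b/12}\rceil$. Independent uniform words satisfy $\E\,2^{\alpha(f,g)}=(1+1/b)^b\le e$. We can therefore fix words $f_1,\dots,f_M$ with
\begin{equation}\label{eq:code}
\sum_j\sum_{l\ne j}2^{\alpha(f_j,f_l)}\le eM^2 .
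\end{equation}

Let $\epsilon_k=(12\nu_k)^{-1/2}$. In the MDP $\mathcal M_0$, all coins are fair. In $\mathcal M_j$, for $j\in[M]$, the coin of $f_j$ in row $k$ has mean $\epsilon_k$, and all other coins are fair. The value is $0$ in $\mathcal M_0$, and it is $\Gamma:=G/\sqrt{12}$ in every other $\mathcal M_j$. Since $\beta_x^2\le1/12$, we have $0.9\,\omega\le w_x\le\omega$ on $\mathcal C$.

\subsection*{The Logger}

To \emph{toss} the coin $(h,(i,+1),a)$, the logger uses the policy that plays $a$ at that step and state, and $0$ everywhere else. It repeats this policy until an episode starts at $(i,+1)$.

A \emph{round} tosses each coin in row $k$ exactly $\nu_k$ times, for every $k\in[b]$, in a fixed order. Let $\ell_j$ be the running likelihood ratio of $\mathcal M_j$ to $\mathcal M_0$. It starts at $1$, and is multiplied by $1+\epsilon_ky$ whenever the coin of $f_j$ in row $k$ shows $y$. The logger has two phases.
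\begin{enumerate}
\item Run eight rounds, but stop immediately after any toss at which some $\ell_j\ge16M$. If this happens after the end of round one, and for exactly one $j$, then \emph{select} $j$. In all other cases select nothing.
\item Toss every coin in $\mathcal C$ until it has at least $\bar\nu$ tosses, except for the coins of a selected word, which are never tossed again.
\end{enumerate}
Afterwards it always plays $0$. This rule is the same in all the MDPs, and it makes at most $8K_0\bar\nu$ tosses. The dataset consists of the first $n$ episodes.

\subsection*{Proof of (a)}

Until the two phases end, each episode produces a toss with probability $1/S'$. Since $n\ge16S'K_0\bar\nu$, Lemma \ref{lem:ch} shows that they end within $n$ episodes except with probability $e^{-2K_0}$. At that point a selected coin in row $k$ has at least $\nu_k$ tosses, and every other coin has at least $\bar\nu$. This gives the claim about the sorted counts.

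There are at most $3K_0$ other non-root cells with $d_x>0$. Each is visited in each episode with conditional probability at least $1/(3S')$. So each has at least $n/(6S')\ge\bar\nu$ visits, except with probability $e^{-2K_0/3}$. The total failure probability is at most $4K_0e^{-2K_0/3}\le e^{-K_0/2}$, and outside the failure event $N\ge\nu_1$.

The values $V_1(i,+1)$ are nonnegative and sum to at most $S'\Gamma$. Hence $\sigma_\circ^2\le S'\Gamma^2\le S'\omega^2K_0$, which gives $u_\circ^2\le\omega^2/\bar\nu$. It follows that $\|u\|_{(b)}\le G$. Finally, $HSA\le18K_0$ gives $K\le18(b+1)^2$, so
\begin{equation}\label{eq:kappa}
\kappa\le5b .
\end{equation}
Thus $\Psi\le\|u\|_{(\kappa)}\le5G$.

\subsection*{Proof of (b)}

Let $\PP_j$ and $\E_j$ refer to $\mathcal M_j$, with the logger run to completion even if this takes more than $n$ episodes. Let $B_j$ be the event that $j$ is selected. We first show that
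\begin{equation}\label{eq:select}
\frac1M\sum_{j=1}^M\PP_j(B_j)\ge\frac12 .
\end{equation}

Use the tapes to continue all likelihood ratios through eight full rounds, ignoring the stopping rule. Under $\PP_j$, each $\ell_l$ is a nonnegative submartingale. Indeed, its factor has mean $1+\epsilon_k^2$ on a row-$k$ coin shared by $f_l$ and $f_j$, and mean $1$ on any other coin. The event $B_j$ occurs unless one of the following happens.
\begin{enumerate}
\item[(i)] \emph{$\ell_j$ reaches $16M$ during round one.} At the end of that round, $\E_j\ell_j\le e^{b/12}\le M$. By Doob's maximal inequality, this event has probability at most $1/16$.

\item[(ii)] \emph{Some $\ell_l$ with $l\ne j$ reaches $16M$ during the eight rounds.} At their end, $\E_j\ell_l\le e^{2\alpha(f_j,f_l)/3}\le2^{\alpha(f_j,f_l)}$. By Doob's inequality, a union bound and \eqref{eq:code}, the probability of this event, averaged over $j$, is at most $e/16$.

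\item[(iii)] \emph{$\ell_j<16M$ at the end of round eight.} Since $\frac12(\sqrt{1+\epsilon}+\sqrt{1-\epsilon})\le1-\epsilon^2/8$, at that time $\E_j\ell_j^{-1/2}=\E_0\ell_j^{1/2}\le e^{-b/12}$. By Markov's inequality and $b\ge75$, this event has probability at most $4\sqrt Me^{-b/12}\le\sqrt{32}\,e^{-b/24}\le1/4$.
\end{enumerate}
As $1/16+e/16+1/4<1/2$, we obtain \eqref{eq:select}.

The estimate $\check v$ is a function of the complete sequence of tosses and of auxiliary randomness: the initial states, the outcomes of action $0$, and the estimator's own seed. This randomness is independent of the tosses and has the same law in every MDP. On $B_j$, the ratio $\ell_j$ does not change after its first crossing of $16M$. The likelihood ratio of the tosses and auxiliary randomness is therefore at most $16M(1+12^{-1/2})\le24M$ on $B_j$.

Let $E=\{\check v\ge\Gamma/2\}$. Then $\PP_j(E\cap B_j)\le24M\,\PP_0(E\cap B_j)$. The events $B_j$ are disjoint, so \eqref{eq:select} gives
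\[
\frac12\le\frac1M\sum_{j=1}^M\big(\PP_j(E\cap B_j)+\PP_j(E^c)\big)\le24\,\PP_0(E)+\max_{j\in[M]}\PP_j(E^c).
\]
Thus either $\PP_0(E)\ge1/50$, or $\PP_j(E^c)\ge1/50$ for some $j\in[M]$. In either case, the error on that event is at least $\Gamma/2\ge G/7$.\qed

\subsection*{Proof of Corollary \ref{cor:price}}

Take $\nu_k=t$ for $k\le b$, and $\nu_k=K_0t$ for $k>b$. Then $G=\omega b/\sqrt t$. On the event in (a),
\[
\|u\|_2^2\le\omega^2\Big(\frac bt+\frac{K_0-b+1}{K_0t}\Big)\le\frac{2b\omega^2}t .
\]
By \eqref{eq:kappa}, $G/7\ge\sqrt b\,\|u\|_2/(7\sqrt2)\ge K^{1/4}\|u\|_2/23$. The events in (a) and (b) hold together with probability at least $1/50-e^{-K_0/2}\ge1/51$.\qed

\section{Proof of the Lower Bound for TMIS (Theorem \ref{thm:tmis})}\label{app:tmis}

\subsection*{Construction of the Hard Instance}

The states are $0$ and $1$, the initial state is uniform, and the reward equals the current state. State $0$ is absorbing. In state $1$, the \emph{safe} action stays in state $1$, and the \emph{risky} action moves to $0$ with probability $p=1/H$. The target policy always takes the risky action. Hence $v^\pi=\frac12F(p,\dots,p)$, where
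\[
F(p_1,\dots,p_{H-1})=\sum_{h=1}^H\prod_{j<h}(1-p_j).
\]

In state $0$, the logger alternates between the two actions from one episode to the next. In state $1$ at step $h$, it takes the risky action on the first $t$ visits. If $h<H$ and more than $pt$ of these lead to state $0$, it also takes the risky action on the next $t$ visits. On all later visits it takes the safe action.

Each episode is in state $1$ at step $h$ with conditional probability at least $\frac12(1-1/H)^{H-1}\ge1/6$. It is in state $0$ with conditional probability at least $1/2$. Let $\Omega$ be the event that, at every step, state $1$ is visited at least $3t$ times and each action is taken at least $t$ times in state $0$. By Lemma \ref{lem:ch},
\[
\Pr(\Omega^c)\le3He^{-3t/4}=O(1/H).
\]
On $\Omega$, every count is at least $t$, and all planned risky samples are collected.

\subsection*{Bias and Variance}

For $h<H$, let $X_h$ and $X'_h$ be the frequencies of moving to $0$, minus $p$, in the first and second blocks of $t$ entries of the tape $(h,1,\text{risky})$. Define
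\[
\hat p_h=\begin{cases}p+X_h,&X_h\le0,\\ p+(X_h+X'_h)/2,&X_h>0,\end{cases}
\qquad W=U\cdot F(\hat p_1,\dots,\hat p_{H-1}),
\]
where $U$ is the fraction of episodes that start in state $1$. The variables $U,\hat p_1,\dots,\hat p_{H-1}$ depend on different tapes, so they are independent. On $\Omega$, we have $\hat v^\pi=W$.

Let $\zeta^2=\E X_h^2=p(1-p)/t$, so that $1/(2Ht)\le\zeta^2\le1/(Ht)$. Since $t\ge2H$,
\[
\E X_h^4\le3\zeta^4+\zeta^2/t^2\le4\zeta^4 .
\]
H\"older's inequality gives $\E|X_h|\ge\zeta^3/(\E X_h^4)^{1/2}\ge\zeta/2$. As $X_h$ and $X'_h$ are independent and centered,
\[
\gamma:=p-\E\hat p_h=\tfrac14\E|X_h|\ge\zeta/8,\qquad\Var\,\hat p_h\le2\zeta^2 .
\]

The function $F$ is affine in each coordinate, so independence gives
\[
\E W-v^\pi=\frac12\sum_{h=1}^H\Big((1-p+\gamma)^{h-1}-(1-p)^{h-1}\Big)
\ge\frac{\gamma H(H-1)}{4e}\ge\frac1{250}\sqrt{\frac{H^3}t}.
\]
On $[0,1]^{H-1}$, the function $F$ is bounded by $H$ and is $H$-Lipschitz in each coordinate. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\Var F(\hat p)\le H^2\sum_h\Var\,\hat p_h\le2H^2/t$. Therefore
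\[
\Var W\le\Var F(\hat p)+H^2\Var U\le3H^2/t .
\]
By Chebyshev's inequality, $W-v^\pi\ge\frac1{500}\sqrt{H^3/t}$ except with probability $3\cdot500^2/H$. Intersecting with $\Omega$ completes the proof.\qed

\end{document}
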